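\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\uT}{\underline{T}}
\newcommand{\me}{\mathfrak{m}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{Liquidation Games with Market Drop-out and Individual Deadlines:\\ How Often Does an Equilibrium Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
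We study the liquidation games with market drop-out of Fu, Hager and Horst when every player has her own deadline. Permanent impact is constant. Initial positions are drawn independently from an atomless law with an exponential moment, and deadlines are drawn independently of them from a density bounded above and below on an arbitrarily short interval of positive times. We prove that the mean-field game still has a unique equilibrium, but that existence in the $N$-player game breaks down. Let $p_N$ be the probability that the sampled game has an open-loop Nash equilibrium. If the mean position is non-zero, then $p_N$ converges to the survival probability of an explicit random walk. This limit is below one if both sides of the market contain arbitrarily small traders. If the mean position is zero and the position law has a continuous positive density near the origin, then $p_N\sim C_*N^{-1/4}$, where $C_*\in(0,\infty)$ is given by a functional of the Brownian meander. Other power laws at the origin produce every decay exponent in $(0,1/2)$.
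\end{abstract}

\section{Introduction}

The liquidation model of Almgren and Chriss \cite{AC} has been extended to games with finitely many players, see e.g.\ \cite{SZ}, and to mean-field games (MFGs), see e.g.\ \cite{CL,FGHP}. Fu, Hager and Horst \cite{FHH} added the rule that a player must leave the market for good once her position is closed. They constructed equilibria for arbitrary initial positions, both in the MFG and, under a convexity condition, in the $N$-player game, and showed that the latter converge to the former. In their outlook they single out the common trading horizon as a main limitation. They sketch a procedure for two risk-neutral players with different horizons and expect the mean-field case to be considerably harder. In this paper we determine how much of their theory survives when the horizons are drawn independently.

Liquidation against competitors with longer horizons, {\sl without} drop-out, was studied by Sch\"oneborn and Schied \cite{SS}. The sequel \cite{FHH2} to \cite{FHH} forbids any change of trading direction and keeps the common horizon. Campbell and Nutz \cite{CN} prove non-existence of equilibria in an execution game with transient impact and no instantaneous cost; in their model an instantaneous cost restores existence.

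Other gaps between MFGs and finite games are known. Campi and Fischer \cite{CF} give a degenerate model with absorption in which a mean-field equilibrium does not induce approximate Nash equilibria. Closest in spirit to our question is the work of Nutz, San Martin and Tan \cite{NST}. They bound the probability of finding an $N$-player equilibrium near a given mean-field equilibrium of a stopping game. There the finite games always have equilibria, and the effect is caused by multiplicity in the MFG. Existence probabilities have also been studied for games with i.i.d.\ payoffs, see e.g.\ \cite{ACSZ}. We know of no earlier result of this kind for liquidation games.

We find that the mean-field theory extends to individual deadlines, while the finite player theory does not. Let the permanent impact be constant, let positions have law $\nu$, and let deadlines be independent of positions; Assumption \ref{ass} gives the precise conditions. The MFG then has a unique equilibrium (Theorem \ref{thm:mfg}). The probability $p_N$ that the game among $N$ sampled players has a Nash equilibrium behaves as follows.
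\begin{itemize}
\item If $\nu$ has non-zero mean, then $p_N$ converges to a positive limit, which we identify. The limit is below one whenever $\nu$ charges $(-y,0)$ and $(0,y)$ for all $y>0$ (Theorem \ref{thm:unbal}).
\item If $\nu$ has mean zero and the masses of $(0,y]$ and $[-y,0)$ are asymptotic to positive multiples of $y^\beta$ as $y\searrow0$, with $0<\beta<2$, then
\[
p_N\sim C_*\,N^{-(2-\beta)/4}
\]
for a constant $C_*\in(0,\infty)$, which we identify. A continuous positive density near the origin gives the exponent $1/4$. If instead these masses are $o(y^2)$, then $p_N\to1$ (Theorem \ref{thm:bal}).
\end{itemize}
The deadlines may be confined to an arbitrarily short interval. For instance, take constant positive cost coefficients, standard normal positions and large $N$. With a common deadline an equilibrium exists almost surely by \cite{FHH}. With deadlines uniform on any fixed interval $[T-d,T]$, it exists with probability of order $N^{-1/4}$.

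Equilibrium fails when a player who has left the market would like to come back. She then prefers keeping a very small position to closing it, and no best response exists. Approximate equilibria are always available (Remark \ref{rem:eps}), so our results concern exact equilibria, as do those of \cite{FHH}. Equivalently, $1-p_N$ is the probability that some player closes and later reopens her position when positions are only forbidden to change sign. Such round-trips are what the drop-out rule is meant to exclude.

From \cite{FHH}, which builds on \cite{GHS}, we take the description of exit times as hitting times of a weighted integral of the mean trading rate, and the method of shooting from the terminal value of that integral. Uniqueness follows from the usual monotonicity argument, as in \cite[Lemma 4.1]{SZ}, and the relaxed single player problem is a classical obstacle problem \cite{KS}. The new step is to relate existence to a persistence problem for the random walk obtained by listing the players in order of decreasing deadline. The main difficulty is that the time from which this walk must keep its sign depends on the equilibrium, and hence on the whole path.

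Section \ref{sec:model} introduces the model and derives criteria for admissibility. Section \ref{sec:eq} studies the mean-field equation and its linearization. The three theorems are stated and proved in Section \ref{sec:analysis}. Section \ref{sec:ex} treats nearly equal deadlines, and Section \ref{sec:concl} lists open cases.

{\sl Notation.} We write $\|\cdot\|_2$ for the norm of $L^2([0,T])$ and $\|\cdot\|_\infty$ for the supremum norm. The letter $C$ denotes positive constants that may change from line to line and do not depend on $N$. The interval $(0,c]$ is empty for $c\le0$.

\section{The Model}\label{sec:model}

\subsection{Liquidation games with individual deadlines}

A player's type consists of an initial position $x\ne0$ and a deadline $D\in[\uT,T]$, where $0<\uT<T$. She is a seller if $x>0$ and a buyer if $x<0$. A trading rate $\xi\in L^2([0,T])$ produces the portfolio $X_t=x-\int_0^t\xi_s\,ds$. The admissible strategies are
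\[
\cA_{x,D}:=\big\{\xi\in L^2([0,T]) : \text{there is }\tau\le D\text{ with }X\neq0\text{ on }[0,\tau)\text{ and }X=0\text{ on }[\tau,T]\big\}.
\]
As in \cite{FHH}, the cost of $\xi$ against a mean trading rate $\mu$ is
\[
J(\xi;\mu):=\int_0^T\Big(\frac12\eta_t\xi_t^2+\kappa\mu_tX_t+\frac12\lambda_tX_t^2\Big)dt .
\]

\begin{ass}\label{ass}
The permanent impact $\kappa>0$ is constant, $\lambda\geq0$ is bounded and measurable, and $\eta\in C^1([0,T];(0,\infty))$. Position and deadline are independent. The law $\nu$ of the position has no atoms, and $\int e^{\theta|x|}\nu(dx)<\infty$ for some $\theta>0$. The deadline has a density $\rho$ that vanishes outside $[\uT,T]$ and is bounded above and away from zero on $[\uT,T]$.
\end{ass}

This assumption is in force throughout. We write $\E[\nu]$ and $\sigma^2$ for the mean and variance of $\nu$, and put $a_t:=\int_t^T\rho_s\,ds$.

A mean-field equilibrium is a rate $\mu\in L^2([0,T])$ such that $J(\cdot\,;\mu)$ has a minimizer in $\cA_{x,D}$ for almost every type and these minimizers average to $\mu$. In the $N$-player game, $N$ types $(x_i,T_i)$ are drawn independently and revealed to all players. Player $i$ then minimizes $J(\xi^i;\frac1N\sum_j\xi^j)$ over $\xi^i\in\cA_{x_i,T_i}$. We denote by $E_N$ the event that this game has a Nash equilibrium, and put $p_N:=\bP(E_N)$.

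\subsection{Heuristics}

This subsection is not used in the proofs. Suppose that sellers dominate. Small sellers then leave early, and each of them is content to stay out only if $\mu\ge0$ up to her own deadline. Close to $T$ few players are left, and the sign of $\mu$ is that of the sum of their terminal trading rates. Read backwards from $T$, this sum is a random walk. It must stay non-negative from the first early leaver on.

If $\E[\nu]>0$, a positive fraction of players leaves early and the walk has positive drift. We thus expect a limit in $(0,1)$. If $\E[\nu]=0$, then $\mu$ is of order $N^{-1/2}$, and so are the positions of the early leavers. For a positive density the first of them appears after about $\sqrt N$ steps. A centered walk keeps its sign from step $\sqrt N$ to step $N$ with probability of order $N^{-1/4}$.

\subsection{Admissibility and verification}

The closure of $\cA_{x,D}$ in $L^2([0,T])$ is the convex set
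\[
\overline\cA_{x,D}=\{\xi: xX\ge0\text{ on }[0,T],\ X=0\text{ on }[D,T]\},
\]
because every proper convex combination of an element of this set with $\frac xD1_{[0,D]}$ is admissible. For $\delta\in[0,1]$ and $\mu\in L^2([0,T])$ we define the {\sl response} $\xi=\xi^{\delta,x,D,\mu}\in\overline\cA_{x,D}$ by
\begin{equation}\label{VI}
\int_0^T\Big(\eta\xi(\tilde\xi-\xi)+(\lambda X+\kappa\mu-\delta\kappa\xi)(\tilde X-X)\Big)dt\ge0\qquad\text{for all }\tilde\xi\in\overline\cA_{x,D}.
\end{equation}
Recall that a variational inequality has exactly one solution if its operator is Lipschitz and strongly monotone on a non-empty closed convex subset of a Hilbert space \cite[Chapters II and III]{KS}. This applies to \eqref{VI}, since
\begin{equation}\label{skew}
\int_0^T(\tilde\xi-\xi)(\tilde X-X)\,dt=0
\end{equation}
for any two portfolios with the same initial and terminal values.

\begin{lemma}\label{lem:cand}
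\begin{itemize}
\item[i)] It holds that $\|\xi^{\delta,x,D,\mu}-\xi^{\delta,x,D,\tilde\mu}\|_2\le C\|\mu-\tilde\mu\|_2$, uniformly in $\delta,x,D$.
\item[ii)] Let $F(\mu)$ be the average of $\xi^{\delta,x,D,\mu}$ under a distribution of types with finite second moment. If $\mu=F(\mu)$, then $\|\mu-\tilde\mu\|_2\le C\|F(\tilde\mu)-\tilde\mu\|_2$ for every $\tilde\mu\in L^2([0,T])$.
\item[iii)] For any $N$ types there is exactly one profile with $\xi^i=\xi^{1/N,x_i,T_i,\mu}$ and $\mu=\frac1N\sum_j\xi^j$. We call it the {\sl candidate}. The game has a Nash equilibrium if and only if all strategies of the candidate are admissible, and the candidate is then the only one.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi,\tilde\xi$ be the responses to $\mu,\tilde\mu$. Adding their inequalities and using \eqref{skew} gives
\[
\int_0^T\eta(\xi-\tilde\xi)^2dt\le-\kappa\int_0^T(\mu-\tilde\mu)(X-\tilde X)\,dt ,
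\]
which implies i). For ii) we average this over the types and insert $\mu-\tilde\mu=(F(\mu)-F(\tilde\mu))+(F(\tilde\mu)-\tilde\mu)$. The first summand contributes nothing, by \eqref{skew} for the averaged portfolios. Jensen's inequality then yields $\|F(\mu)-F(\tilde\mu)\|_2\le C\|F(\tilde\mu)-\tilde\mu\|_2$, and ii) follows.

For iii), the sum of the $N$ inequalities with $\mu=\frac1N\sum_j\xi^j$ is a variational inequality on $\prod_i\overline\cA_{x_i,T_i}$. It is strongly monotone by \eqref{skew}, applied to each portfolio and to their mean. So the candidate exists and is unique. Since $\int_0^T\xi^iX^idt=x_i^2/2$, the cost of player $i$ differs from $J(\xi^i;\frac1N\sum_{j\ne i}\xi^j)$ by a constant. This functional is convex and continuous. An admissible strategy therefore minimizes it over $\cA_{x_i,T_i}$ if and only if it does so over $\overline\cA_{x_i,T_i}$, that is, if and only if it satisfies \eqref{VI}.
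\end{proof}

\begin{remark}\label{rem:eps}
The candidate is the unique Nash equilibrium of the game with strategy sets $\overline\cA_{x_i,T_i}$. Approximating it by admissible profiles gives $\varepsilon$-equilibria of the drop-out game for every $\varepsilon>0$.
\end{remark}

To decide whether a response is admissible, let $(g,h)=(g^\delta,h^\delta)$ solve
\[
\dot g=\lambda h,\qquad \eta\dot h=g-\delta\kappa h,\qquad g_0=1,\quad h_0=0.
\]
The off-diagonal coefficients are non-negative. Hence $1\le g\le C$ and $t/C\le h_t\le Ct$, uniformly in $\delta$. Moreover, $\|g^\delta-g^0\|_\infty+\|h^\delta-h^0\|_\infty\le C\delta$. We put
\[
f_\mu(t):=\kappa\int_0^th_s\mu_s\,ds,\qquad M_\mu(t):=\int_t^T\mu_s\,ds,\qquad \zeta(x,c):=(x-c)1_{\{x\notin(0,c]\}}.
\]
The functions $h$ and $f_\mu$ are those of \cite[Section 2.3]{FHH}.

\begin{lemma}\label{lem:ode}
The response $\xi=\xi^{\delta,x,D,\mu}$ has an absolutely continuous version on $[0,D]$, which vanishes at every zero of $X$ in $(0,D)$. On $[0,D]$ it holds that $x\mu\ge0$ a.e.\ on $\{X=0\}$, and
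\begin{align}
-(\eta\xi)'&=\lambda X-\delta\kappa\xi+\kappa\mu1_{\{X\ne0\}},\label{ode}\\
g_tX_t+h_t\eta_t\xi_t&=x-\kappa\int_0^th_s\mu_s1_{\{X_s\ne0\}}\,ds.\label{first}
\end{align}
\end{lemma}
\begin{proof}
By the symmetry $(x,\mu)\mapsto(-x,-\mu)$ we may assume $x>0$. Let $q:=\lambda X+\kappa\mu-\delta\kappa\xi$. By \eqref{VI}, the distribution $(\eta\xi)'+q$ is a non-negative measure on $(0,D)$ that vanishes on $\{X>0\}$. So $\xi$ is locally of bounded variation, and it can jump only upwards and only at zeros of $X$. At such a zero $t$, the constraint $X\ge0$ gives $\xi_{t+}\le0\le\xi_{t-}$. Hence $\xi$ is continuous on $(0,D)$ and vanishes on $\{X=0\}$.

For $0<s<t<D$ we integrate $(\eta\xi)'=-q$ over the components of $\{X>0\}\cap(s,t)$ and add up. This gives $\eta_t\xi_t-\eta_s\xi_s=-\int_s^tq1_{\{X>0\}}$, which proves absolute continuity and \eqref{ode}. The measure above therefore has density $\kappa\mu1_{\{X=0\}}$, which gives the sign condition. Differentiating the left side of \eqref{first} and using \eqref{ode} proves \eqref{first}.
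\end{proof}

From now on we use this version of $\xi$ on $[0,D)$ and set $\xi=0$ on $[D,T]$.

\begin{lemma}\label{lem:adm}
Let $\xi=\xi^{\delta,x,D,\mu}$.
\begin{itemize}
\item[i)] If $f_\mu\neq x$ on $[0,D]$, then $X\ne0$ on $[0,D)$. In particular, $\xi$ is admissible.
\item[ii)] If $\mu\ge0$ a.e.\ on $[0,D]$, then $\xi$ is admissible and $gX+h\eta\xi=\zeta(x,f_\mu)$ on $[0,D)$.
\item[iii)] If $x>0$, $\xi$ is admissible and $f_\mu>x$ on $[t,D]$, then $\mu\ge0$ a.e.\ on $[t,D]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau\le D$ be the first zero of $X$. If $\tau<D$, then $\xi_\tau=0$, and \eqref{first} gives $f_\mu(\tau)=x$. This proves i), and ii) for buyers.

For a seller in ii), the function $gX+h\eta\xi$ is non-increasing by \eqref{first}, and its left limit at $D$ is non-negative. On $[0,\tau)$ it therefore equals $x-f_\mu\ge0$. If $\tau<D$, it vanishes at $\tau$ and hence on $[\tau,D)$, where $f_\mu\geq x$. So $X$ solves a homogeneous linear ODE on $[\tau,D)$ and stays at zero.

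In iii), equation \eqref{first} gives $x-f_\mu(\tau)=h_\tau\eta_\tau\xi_{\tau-}\ge0$, so $\tau<t$. By admissibility $X=0$ on $[t,D]$, and Lemma \ref{lem:ode} applies.
\end{proof}

\section{The equilibrium equation}\label{sec:eq}

In this section $\delta=0$.

\subsection{A non-linear integral equation}

Averaging the identity in Lemma \ref{lem:adm}.ii) over all types leads to an equation of the form
\begin{equation}\label{mfe}
h\eta\mu+gM_\mu=a\,G(f_\mu).
\end{equation}
Following \cite[Section 3.2]{FHH}, we prescribe the terminal value of $f_\mu$ and solve backwards:
\begin{equation}\label{shoot}
h\eta\mu=aG(f)-gM,\qquad\dot M=-\mu,\qquad\dot f=\kappa h\mu,\qquad M_T=0,\quad f_T=c.
\end{equation}

\begin{lemma}\label{lem:shoot}
Let $G\in C^1(\bR)$ with $-1\le G'\le0$.
\begin{itemize}
\item[i)] The system \eqref{shoot} has a unique solution on $(0,T]$. It extends continuously to $[0,T]$ and satisfies $\|\mu\|_\infty\le C|G(c)|$ and $\sign\mu=\sign G(c)$ on $[0,T)$.
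\item[ii)] If $G(0)>0$, then \eqref{mfe} has a continuous solution with $0<\mu\le CG(0)$ on $[0,T)$ and $G(f_\mu(T))>0$.
\end{itemize}
The constant $C$ does not depend on $G$, and it depends on $\rho$ only through a lower bound for $\uT$.
\end{lemma}
\begin{proof}
The system is a Lipschitz ODE for $(M,f)$ on compact subsets of $(0,T]$. Put $Y:=G(f)$ and $\chi:=-G'(f)\in[0,1]$. Differentiation gives
\[
-(\eta\mu)'=\lambda M+\frac\rho hY+\kappa a\chi\mu,\qquad-\dot M=\mu,\qquad-\dot Y=\kappa h\chi\mu,
\]
with $(\mu_T,M_T,Y_T)=(0,0,G(c))$. All coefficients are non-negative and bounded on $[0,T]$, and $\int_0^T\rho/h\le1/h_{\uT}$. Gr\"onwall's inequality gives the bound and the extension, and the three functions share the weak sign of $G(c)$. Since $|Y|\ge|G(c)|$ and $\rho>0$ near $T$, the sign of $\mu$ is strict when $G(c)\neq0$. This proves i).

The value $f_0=c-\kappa\int_0^Th\mu$ is continuous in $c$ by dominated convergence. It is negative for $c=0$ and at least $c-CG(0)$ for $c\ge0$. So it vanishes at some $c>0$, and then $f=f_\mu$. As $\kappa\int_0^Th\mu=c>0$, part i) shows that $0<G(c)\le G(0)$ and $\mu>0$ on $[0,T)$.
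\end{proof}

\subsection{The linearized equation}

If $\E[\nu]=0$, the fluctuations of the mean trading rate are governed by the operator
\[
\cL\phi:=h\eta\phi+gM_\phi+af_\phi .
\]
On $(0,\uT]$, where $a=1$, it holds for absolutely continuous $\phi$ that
\begin{equation}\label{Lder}
(\cL\phi)'=h\big((\eta\phi)'+\lambda M_\phi+\kappa\phi\big).
\end{equation}
For bounded measurable $R$ that is absolutely continuous on $[0,\uT]$, let $\|R\|_*:=\|R\|_\infty+\|\dot R/h\|_{L^\infty([0,\uT])}$.

\begin{lemma}\label{lem:lin}
If $\|R\|_*<\infty$, then $\cL\phi=R$ has a unique bounded solution on $(0,T]$. It extends continuously to $t=0$, and $\|\phi\|_\infty\le C\|R\|_*$. The constant depends on $\rho$ only through a lower bound for $\uT$.
\end{lemma}
\begin{proof}
Solve \eqref{shoot} with $R-af$ in place of $aG(f)$, and call the resulting rate $\phi$. We apply Gr\"onwall's inequality to this system on $[\uT,T]$, and to $-(\eta\phi)'=\lambda M+\kappa\phi-\dot R/h$ on $(0,\uT]$. This gives $\|\phi\|_\infty\le C(\|R\|_*+|c|)$. Bounded solutions of $\cL\phi=R$ correspond to those $c$ for which $f_0=0$.

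The map $c\mapsto f_0$ is affine. Its slope is the value of $f_0$ for $R=0$ and $c=1$. In that case $\phi\le0$, by Lemma \ref{lem:shoot}.i) with $G(c)=-c$, so the slope is at least one. Hence there is exactly one root, and it satisfies $|c|\le C\|R\|_*$.
\end{proof}

We can now define bounded linear maps on $C^0([0,1])$ by
\[
\Phi(\omega):=\cL^{-1}(\sigma\,\omega\circ a)\in C^0([0,T]),\qquad\Lambda(\omega):=f_{\Phi(\omega)}(T)\in\bR,
\]
along with the cones
\[
\cP:=\{\omega:\Phi(\omega)>0\text{ on }[0,T)\},\qquad\cP_0:=\{\omega:\Phi(\omega)\ge0\text{ on }[\uT,T]\}.
\]

We shall evaluate these maps at the Brownian meander. Let $B$ be a standard Brownian motion on $[0,1]$ with last zero $\gamma$. The meander is
\[
\me_u:=|B_{\gamma+u(1-\gamma)}|/\sqrt{1-\gamma},\qquad u\in[0,1].
\]
We use two classical facts.
\begin{itemize}
\item[(M1)] The variables $\gamma$, $\sign B_1$, $\me$ and the bridge $(B_{\gamma u}/\sqrt\gamma)_{u\le1}$ are independent, and $\gamma$ is arcsine distributed \cite[Chapter XII]{RY}. Thus the event $\{B>0\text{ on }[s,1]\}=\{\gamma<s,\,B_1>0\}$ has probability $\frac1\pi\arcsin\sqrt s$ and is independent of $\me$. Conditionally on it, $\|B-\me\|_\infty\to0$ in probability as $s\searrow0$.
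\item[(M2)] The law of $\me$ has density $\sqrt{\pi/2}/\mathsf R_1$ with respect to that of a three-dimensional Bessel process $\mathsf R$ started at zero \cite{Im}. In particular, $\me_1$ has density $ze^{-z^2/2}$ on $(0,\infty)$. By the Dvoretzky--Erd\H{o}s test \cite{DE} and time inversion, $\inf_{0<u\le1}u^{-\alpha}\me_u>0$ a.s.\ for every $\alpha>1/2$.
\end{itemize}
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:cone}
It holds that $\bP(\me\in\cP_0)=\bP(\me\in\cP)>0$.
\end{lemma}

\section{Equilibrium analysis}\label{sec:analysis}

By symmetry it suffices to consider $\E[\nu]\ge0$. We begin with the MFG.

\begin{theorem}\label{thm:mfg}
Under Assumption \ref{ass} the MFG has exactly one equilibrium $\bar\mu$. It is continuous, and $\sign\bar\mu=\sign\E[\nu]$ on $[0,T)$. If $\E[\nu]>0$, then $\hat x:=f_{\bar\mu}(T)$ satisfies $\hat x>0$ and $\int\zeta(x,\hat x)\,\nu(dx)>0$.
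\end{theorem}
\begin{proof}
Let $F$ be the average response for $\delta=0$. A minimizer over $\cA_{x,D}$ is also a minimizer over $\overline\cA_{x,D}$. So every equilibrium is a fixed point of $F$, and uniqueness follows from Lemma \ref{lem:cand}.ii).

The function $G(c):=\int\zeta(x,c)\nu(dx)$ satisfies $G(0)=\E[\nu]$ and has the continuous derivative $G'(c)=-\nu(\bR\setminus(0,c])$. If $\E[\nu]>0$, let $\bar\mu$ be the solution to \eqref{mfe} from Lemma \ref{lem:shoot}.ii). If $\E[\nu]=0$, let $\bar\mu=0$, which also solves \eqref{mfe}. By Lemma \ref{lem:adm}.ii) all responses to $\bar\mu$ are admissible. Since position and deadline are independent, their mean portfolio $\bar X$ satisfies
\[
g\bar X-h\eta\dot{\bar X}=aG(f_{\bar\mu}),\qquad\bar X_T=0.
\]
The function $M_{\bar\mu}$ solves the same linear ODE. Hence $F(\bar\mu)=\bar\mu$.
\end{proof}

For the $N$-player game we label the players so that $T_1>T_2>\dots>T_N$. The positions remain i.i.d.\ and independent of the deadlines. From now on $\mu$ is the mean rate of the candidate and $M:=M_\mu$. The functions $g$, $h$ and $f:=f_\mu$ refer to $\delta=1/N$, whereas $\cL$, $\Phi$, $\Lambda$ and $f_{\bar\mu}$ still refer to $\delta=0$. Let
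\[
n(t):=\#\{i:T_i>t\},\qquad\alpha_t:=\frac1N\#\{i:X^i_t\ne0\},\qquad f^i(t):=\kappa\int_0^th_s\mu_s1_{\{X^i_s\ne0\}}ds.
\]
Summing \eqref{first} and \eqref{ode} over the players gives
\begin{align}
h_t\eta_t\mu_t+g_tM_t&=\frac1N\sum_{i\le n(t)}\big(x_i-f^i(t)\big),\label{agg1}\\
-(\eta\mu)'&=\lambda M+\kappa(\alpha-1/N)\mu\qquad\text{between deadlines and on }[0,\uT].\label{agg2}
\end{align}

\subsection{The $N$-player game in an unbalanced market}

Let $\E[\nu]>0$. We take the positions to be the first $N$ terms of one i.i.d.\ sequence $(x_i)_{i\geq1}$ and define
\[
Z_n:=\sum_{i\le n}\zeta(x_i,\hat x),\qquad j_*:=\inf\{i:x_i\in(0,\hat x]\}\le\infty.
\]

\begin{theorem}\label{thm:unbal}
Let Assumption \ref{ass} hold and $\E[\nu]>0$. Then $\|\mu-\bar\mu\|_\infty\to0$ in probability, and
\[
\lim_{N\to\infty}p_N=p:=\bP\big(Z_n\ge0\text{ for all }n\ge j_*\big),\qquad 0<p\le1-\nu((-\infty,0))\,\nu((0,\hat x]).
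\]
If $\nu((-\infty,0))=0$, then $p_N=1$ for every $N$.
\end{theorem}
\begin{proof}
{\sl Step 1: sellers only.} Suppose that all players with $T_i>t_0$ are sellers. On $[t_0,T]$ we then have $M\ge0$, and $\mu_{T_i-}-\mu_{T_i}=\xi^i_{T_i-}/N\ge0$ at each $T_i>t_0$. Integrating \eqref{agg2} backwards from $\mu_T=0$ shows that $\mu\ge0$ on $[t_0,T]$. With $t_0=0$ and Lemma \ref{lem:adm}.ii), this proves the last assertion.

{\sl Step 2: convergence.} Let $\bar\xi^i:=\xi^{0,x_i,T_i,\bar\mu}$. Testing \eqref{VI} with $\frac{x_i}{T_i}1_{[0,T_i]}$ gives $\|\bar\xi^i\|_2\le C(1+|x_i|)$. By \eqref{ode}, the same bound holds for the supremum and the Lipschitz constant of $\bar\xi^i$ on $[0,T_i)$. Up to labeling, the $\bar\xi^i$ are thus i.i.d.\ functions with mean $\bar\mu$ and integrable total variation. The Glivenko--Cantelli argument, applied to their increasing and decreasing parts, gives $\|\frac1N\sum_i\bar\xi^i-\bar\mu\|_\infty\to0$. Here and below, limits are in probability.

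By \eqref{VI}, $\bar\xi^i$ is also the response for $\delta=1/N$ to the rate $\bar\mu+\bar\xi^i/N$. Lemma \ref{lem:cand}.i) therefore gives
\[
\max_i\|\xi^{1/N,x_i,T_i,\bar\mu}-\bar\xi^i\|_2\le\frac CN\max_i(1+|x_i|)\to0.
\]
Lemma \ref{lem:cand}.ii) for the empirical distribution yields $\|\mu-\bar\mu\|_2\to0$, and hence $\max_i\|\xi^i-\bar\xi^i\|_2\to0$. By \eqref{ode}, the derivatives of $\eta(\xi^i-\bar\xi^i)$ are bounded in $L^2([0,T_i])$ by a constant, for all $i$, with probability tending to one. The inequality $\|\varphi\|_\infty^2\le C\|\varphi\|_2\|\varphi\|_{H^1}$ now gives $\max_i\|\xi^i-\bar\xi^i\|_\infty\to0$. Thus $\mu\to\bar\mu$ and $f\to f_{\bar\mu}$ uniformly.

{\sl Step 3: the sign of $\mu$.} By Lemma \ref{lem:adm}.ii) and the Lipschitz bound,
\[
|h^0_T\eta_T\bar\xi^i_t-\zeta(x_i,\hat x)|\le C(T-t)(1+|x_i|)\qquad\text{for }t<T_i.
\]
With $V_n:=\sum_{i\le n}(1+|x_i|)$ it follows that, uniformly in $t$,
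\begin{equation}\label{walk}
|Nh_T^0\eta_T\mu_t-Z_{n(t)}|\le\big(C(T-t)+o(1)\big)V_{n(t)}.
\end{equation}
The walk $Z$ has positive drift by Theorem \ref{thm:mfg}. Hence
\[
i_*:=\min\{i:x_i\notin(0,\hat x]\}\qquad\text{and}\qquad n_*:=\max\big(\{0\}\cup\{n:Z_n<0\}\big)
\]
are a.s.\ finite. Since $\nu$ has no atoms, $Z_n\neq0$ a.s.\ for $n\ge i_*$. By the law of large numbers, $\Theta:=\inf_{n\ge i_*}|Z_n|/V_n>0$ a.s. Therefore, with probability tending to one,
\begin{equation}\label{signs}
\sign\mu_t=\sign Z_{n(t)}\qquad\text{for all }t<T_{i_*}.
\end{equation}
Indeed, for $C(T-t)\le\Theta/2$ this follows from \eqref{walk}. For all other $t$ both sides equal one, because $\bar\mu$ is bounded away from zero there and $n(t)\to\infty$ uniformly.

{\sl Step 4: admissibility.} All statements in this step hold outside an event of vanishing probability. If $n_*=0$, then \eqref{signs} and Step 1 with $t_0=T_{i_*}$ give $\mu\ge0$ on $[0,T]$, so $E_N$ occurs.

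If $n_*\ge1$, then $i_*\le n_*$. So $\mu>0$ on $[0,T_{n_*+1})$ and $\mu<0$ on $[T_{n_*+1},T_{n_*})$. The strategies of the players $i>n_*$ are admissible by Lemma \ref{lem:adm}.ii). There are two cases.
\begin{itemize}
\item $n_*<j_*$. The positions $x_1,\dots,x_{n_*}$ lie outside $[0,\hat x]$ and hence outside the range of $f$. By Lemma \ref{lem:adm}.i), $E_N$ occurs.
\item $n_*\ge j_*$. Since $0<x_{j_*}<\hat x$ and $T_{n_*+1}\to T$, we have $f>x_{j_*}$ on $[T_{n_*+1},T_{j_*}]$. By Lemma \ref{lem:adm}.iii), the strategy of player $j_*$ is not admissible.
\end{itemize}
Thus $p_N\to\bP(n_*<j_*)=p$. A walk with positive drift stays non-negative with positive probability, so $p>0$. Finally, if $x_1<0<x_2\le\hat x$, then $j_*=2$ and $Z_2<0$. This gives the upper bound.
\end{proof}

\subsection{The $N$-player game in a balanced market}

The following is our main result.

\begin{theorem}\label{thm:bal}
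Let Assumption \ref{ass} hold and $\E[\nu]=0$.
\begin{itemize}
\item[i)] Suppose that $\nu((0,y])\sim b_+y^\beta$ and $\nu([-y,0))\sim b_-y^\beta$ as $y\searrow0$, where $b_\pm>0$ and $0<\beta<2$. Then
\[
\lim_{N\to\infty}N^{(2-\beta)/4}p_N=C_*:=\frac{b_+^{-1/2}+b_-^{-1/2}}{2\sqrt\pi}\,\E\big[\Lambda(\me)^{-\beta/2};\ \me\in\cP\big]\in(0,\infty).
\]
\item[ii)] If $\nu([-y,y])=o(y^2)$ as $y\searrow0$, then $p_N\to1$.
\end{itemize}
\end{theorem}

Multiplying all positions by a positive constant multiplies the candidate by the same constant. We therefore work with the positions $y_i:=\sqrt Nx_i$, and let $\mu,M,f,f^i$ refer to this rescaled game. With
\[
u_t:=\frac{n(t)}N,\qquad w(u):=\frac1{\sqrt N}\sum_{i\le Nu}x_i,\quad u\in[0,1],
\]
equation \eqref{agg1} becomes
\begin{equation}\label{agg3}
h_t\eta_t\mu_t+g_tM_t+u_tf(t)+r_t=w(u_t),\qquad r_t:=\frac1N\sum_{i\le n(t)}\big(f^i(t)-f(t)\big).
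\end{equation}

\begin{lemma}\label{lem:apriori}
It holds that $\|\mu\|_\infty\le C\|w\|_\infty$.
\end{lemma}
\begin{proof}
Let $F(0)$ be the mean response of the $N$ players to the zero rate. It satisfies \eqref{agg3} without the terms $u_tf(t)+r_t$, and \eqref{agg2} with $\alpha=0$. Gr\"onwall's inequality, applied to the former on $[\uT,T]$ and to the latter on $[0,\uT]$, gives $\|F(0)\|_\infty\le C\|w\|_\infty$. By Lemma \ref{lem:cand}.ii), $\|\mu\|_2\le C\|w\|_\infty$. This bounds $M$, $f$ and $r$. Now \eqref{agg3} bounds $\mu$ on $[\uT,T]$, and \eqref{agg2} bounds it on $[0,\uT]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}.ii)]
By Lemma \ref{lem:apriori} and Kolmogorov's inequality, $\|f\|_\infty$ is bounded in probability. The assumption implies $\min_i|y_i|\to\infty$ in probability. So Lemma \ref{lem:adm}.i) applies to all players with probability tending to one.
\end{proof}

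We turn to part i) and take $N$ large. Let $\epsilon:=\min\{\beta,2-\beta\}/200$ and
\[
K:=N^{1-\beta/2},\qquad Q:=N^\epsilon,\qquad y_*:=Q^{-8},\qquad\Delta:=\frac{Q^{17}}K,\qquad e_N:=\frac1{Q\sqrt K}.
\]
Then $Q^{100}\le K$ and $Q^{100}\le N/K$. We must show that $\sqrt K\,p_N\to C_*$, so events of probability $O(1/N)$ are negligible. We write $U\lesssim V$ if $U\le(\log N)^CV$.

The next lemma collects the properties of the sample that we need. Its last part makes the index of the first small seller independent of a Brownian approximation of the walk. The proof is in the appendix.

\begin{lemma}\label{lem:good}
The types can be realized together with a Brownian motion $B$ and an i.i.d.\ sequence $(z_i)_{i\geq1}$ of law $\nu$, independent of $B$, such that the following holds on an event $\Omega_N$ of probability $1-O(1/N)$.
\begin{itemize}
\item[(G1)] For all $u,u'\in[0,1]$ and $t,t'\in[0,T]$,
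\[
|w(u)-w(u')|\lesssim|u-u'|^{1/2}+N^{-1/2},\qquad|(u_t-u_{t'})-(a_t-a_{t'})|\lesssim\sqrt{|a_t-a_{t'}|/N}+1/N.
\]
\item[(G2)] For all $n\le N$, $\#\{i\le n:|y_i|\le Q\}\lesssim1+nQ^{-98}$.
\item[(G3)] Every subinterval of $[\uT,T]$ of length $\Delta/2$ contains the deadline of a player with $0<y_i\le y_*$.
\item[(G4)] There are $t,t'\in[\uT,\uT+Q^{-3}]$ with $|w(u_t)-w(u_{t'})|\ge Q^{-2}$.
\item[(G5)] It holds that $\|w-\sigma B\|_\infty\le e_N$. For all $y\in[y_*,Q]$, the smallest index $i$ with $0<y_i\le y$ equals $Ns_y$, where $s_y:=\frac1N\min\{i:0<\sqrt Nz_i\le y\}$.
\end{itemize}
The analogues of (G3) and (G5) for buyers also hold on $\Omega_N$.
\end{lemma}

\begin{lemma}\label{lem:approx}
On $\Omega_N$ we have $\|\mu\|_\infty\lesssim1$, $|r_t|\lesssim1/N+u_tQ^{-98}$ and $\|\mu-\Phi(B)\|_\infty\le1/Q$. Moreover, $|f(t_*)|\ge4y_*$ for some $t_*\in[\uT,\uT+2Q^{-3}]$.
\end{lemma}
\begin{proof}
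The first bound follows from (G1) and Lemma \ref{lem:apriori}. In particular $\|f\|_\infty\le Q$. By Lemma \ref{lem:adm}.i), only players with $|y_i|\le Q$ can reach zero before their deadline. Thus (G2) gives the bound on $r$, as well as $1-\alpha\lesssim Q^{-98}$ on $[0,\uT]$.

Put $R:=\cL\mu-\sigma B\circ a$. By (G1), $|u_t-a_t|\lesssim N^{-1/2}$ and $|w(u_t)-w(a_t)|\lesssim N^{-1/4}$. Together with \eqref{agg3} and (G5), this gives $\|R\|_\infty\lesssim Q^{-50}$. On $[0,\uT]$, equations \eqref{Lder} and \eqref{agg2} give $\dot R/h^0=\kappa(1-\alpha+1/N)\mu$. So $\|R\|_*\lesssim Q^{-50}$, and the third bound follows from Lemma \ref{lem:lin}.

Let $q:=h\eta\mu$. By \eqref{agg3} and (G1),
\[
\big|(q_t-q_{t'})-(w(u_t)-w(u_{t'}))\big|\lesssim|t-t'|+Q^{-98},\qquad|w(u_t)-w(u_{t'})|\lesssim|t-t'|^{1/2}+N^{-1/2}.
\]
By (G4) there is thus $t_1\in[\uT,\uT+Q^{-3}]$ with $|q_{t_1}|\ge Q^{-2}/3$. On $[t_1,t_1+Q^{-5}]$ the oscillation of $q$ is $\lesssim Q^{-5/2}$, so $q$ keeps its sign and $|q|\ge Q^{-2}/4$. Since $\dot f=\kappa q/\eta$, the function $f$ changes by at least $Q^{-7}/C\ge8y_*$ over this interval. One of its endpoints serves as $t_*$.
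\end{proof}

Let $E_N^\pm$ be the part of $E_N\cap\Omega_N$ on which $t_*$ can be chosen with $\pm f(t_*)\ge4y_*$. The key step is to show that existence forces the walk to keep its sign. We pass the sign of $\mu$ along a chain of small sellers with increasing deadlines.

\begin{lemma}\label{lem:chain}
On $E_N^+$ the following holds.
\begin{itemize}
\item[i)] $\mu\ge0$ on $[t_*,T-\Delta]$, and $f(T)\ge3y_*$.
\item[ii)] If $y\in[y_*,Q]$ and $y+y_*\le f(T)$, then $\sigma B\ge-2e_N$ on $[s_y,1-1/Q]$.
\item[iii)] $\min_{[1/3,2/3]}\sigma B\le Cf(T)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\|\dot f\|_\infty\lesssim1$ and $\Delta\le Q^{-83}$, the function $f$ oscillates by less than $y_*$ on intervals of length $\Delta$.

i) Let $t\in[t_*,T-\Delta]$ satisfy $f(t)\ge4y_*$. Then $f>y_*$ on $[t,t+\Delta]$. By (G3), some seller with $y_i\le y_*$ has her deadline in $[t+\Delta/2,t+\Delta]$. Her strategy is admissible, so Lemma \ref{lem:adm}.iii) and right-continuity give $\mu\ge0$ on $[t,t+\Delta/2)$. In particular, $f(t+\Delta/2)\ge4y_*$. Induction from $t=t_*$ proves the first claim. It follows that
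\begin{equation}\label{fM}
3y_*\le f\le2f(T)\quad\text{and}\quad M\ge-\Delta\|\mu\|_\infty\qquad\text{on }[t_*,T].
\end{equation}

ii) Consider player $j:=Ns_y$. By (G3) and (G5), $T_j\ge T-\Delta/2$ and $0<y_j\le y$. As $f>y$ on $[T-\Delta,T]$, Lemma \ref{lem:adm}.iii) extends the inequality $\mu\ge0$ to $[t_*,T_j)$. On this interval \eqref{fM} and Lemma \ref{lem:approx} give $u_tf(t)+r_t\ge-Q/N$. Hence, by \eqref{agg3},
\[
w(u_t)\ge-C\Delta\|\mu\|_\infty-Q/N\ge-e_N .
\]
Here $u_t$ takes all the values $j/N,\dots,n(t_*)/N$, and $n(t_*)/N\ge1-1/Q$ by (G1). The claim follows from (G5).

iii) By i) and \eqref{fM}, $\int_{t_*}^T|\mu|\le Cf(T)$. The fixed interval $\{t:0.4\le a_t\le0.6\}$ therefore contains a time with $|\mu_t|+|M_t|\le Cf(T)$. At this time $u_t\in[1/3,2/3]$, and $w(u_t)\le Cf(T)$ by \eqref{agg3}. We conclude with (G5), since $e_N\le y_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bal}.i)]
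Let $\gamma$ and $\me$ be the last zero and the meander of $B$.

{\sl Step 1: Brownian estimates.} The variable $Ns_y$ is independent of $B$. It is geometric with parameter $\nu((0,y/\sqrt N])\sim b_+y^\beta K/N$, uniformly in $0<y\le Q$. Hence $\E\sqrt{s_y}\le Cy^{-\beta/2}K^{-1/2}$ for these $y$. For fixed $y$, the variable $Ks_y$ converges, with all moments, to an exponential variable of rate $b_+y^\beta$. By (M1), for $\vartheta\in(0,1]$ the event $A_{y,\vartheta}:=\{\gamma<\vartheta s_y,\,B_1>0\}$ is independent of $\me$ and satisfies
\begin{equation}\label{k}
\sqrt K\,\bP(A_{y,\vartheta})\to\sqrt\vartheta\,k(y),\qquad k(y):=\frac{\Gamma(3/2)}{\pi\sqrt{b_+y^\beta}}=\frac{y^{-\beta/2}}{2\sqrt{\pi b_+}}.
\end{equation}
Conditionally on $A_{y,\vartheta}$, the law of $Ks_y$ converges to a gamma law, and $\|B-\me\|_\infty\to0$ in probability.

By the reflection principle, $\min_{[s,t]}B$ has a density bounded by $(t-s)^{-1/2}$, even given the path up to time $s$. Together with (M1) and scaling, this gives
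\begin{equation}\label{soft}
\bP\big(\sigma B\ge-2e_N\text{ on }[s,t]\big)\le\frac1\pi\arcsin\sqrt{s/t}+Ce_N,\qquad s\le\tfrac14,\quad\tfrac13\le t\le1.
\end{equation}
Since $e_N$ and $\bP(s_y>1/4)$ are $o(K^{-1/2})$, it follows for fixed $y$ that
\begin{equation}\label{diff}
\bP\Big(\{\sigma B\ge-2e_N\text{ on }[s_y,1-1/Q]\}\setminus A_{y,1}\Big)=o(K^{-1/2}).
\end{equation}

{\sl Step 2: small values of $f(T)$.} Let $y\in[y_*,1]$. On $E_N^+\cap\{2y\le f(T)<4y\}$, Lemma \ref{lem:chain} gives
\[
\sigma B\ge-2e_N\text{ on }[s_y,1/3]\qquad\text{and}\qquad-2e_N\le\min_{[1/3,2/3]}\sigma B\le Cy.
\]
Here $s_y\le1/4$ by (G1) and (G3). Given $s_y$ and the path up to time $1/3$, the second event has probability at most $Cy$. By \eqref{soft},
\[
\bP\big(E_N^+,\ 2y\le f(T)<4y\big)\le Cy\,\big(\E\sqrt{s_y}+e_N\big)\le Cy^{1-\beta/2}K^{-1/2}.
\]
We sum over $y=2^ly_*$, $l\geq0$, and use $f(T)\ge3y_*$ and $\beta<2$. For every fixed $c_1\in(0,1]$ this gives
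\begin{equation}\label{small}
\limsup_N\sqrt K\,\bP\big(E_N^+,\ f(T)<c_1+y_*\big)\le Cc_1^{1-\beta/2}.
\end{equation}

{\sl Step 3: the upper bound.} Fix $c_1<c_2<\dots<c_m<c_{m+1}=\infty$, none of which is an atom of $\Lambda(\me)$. Consider the event $E_N^+\cap\{c_l\le f(T)-y_*<c_{l+1}\}$. By Lemma \ref{lem:chain}.ii) and \eqref{diff}, up to probability $o(K^{-1/2})$ it is contained in $A_{c_l,1}\cap\{\|B-\me\|_\infty\le o(1)\}$. There, Lemmas \ref{lem:approx} and \ref{lem:chain}.i) give
\[
\Phi(\me)\ge-o(1)\text{ on }[\uT+2Q^{-3},T-\Delta],\qquad c_l-o(1)\le\Lambda(\me)\le c_{l+1}+o(1),
\]
with deterministic errors. These conditions involve only $\me$, so they are independent of $A_{c_l,1}$. A path that satisfies them for infinitely many $N$ belongs to $\cP_0$ and has $\Lambda\in[c_l,c_{l+1}]$. By the reverse Fatou lemma, Lemma \ref{lem:cone}, \eqref{k} and \eqref{small},
\begin{equation}\label{upper}
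\limsup_N\sqrt K\,\bP(E_N^+)\le Cc_1^{1-\beta/2}+\sum_{l=1}^mk(c_l)\,\bP\big(\me\in\cP,\ c_l\le\Lambda(\me)<c_{l+1}\big)<\infty.
\end{equation}
We refine the partition, let $c_m\to\infty$, and then let $c_1\to0$. This bounds the left side by $\E[k(\Lambda(\me));\me\in\cP]$. Reflecting the positions and $B$ gives the same bounds for $E_N^-$, with $b_-$ in place of $b_+$. Hence $\limsup_N\sqrt Kp_N$ is finite and at most $C_*$.

{\sl Step 4: the lower bound.} Fix $0<y'<y$ and $\vartheta\in(0,1)$, and let
\[
H:=A_{y,\vartheta}\cap\{\me\in\cP,\ y'\le\Lambda(\me)<y\}.
\]
Suppose that the second event has positive probability. We claim that $\bP(E_N\,|\,H)\to1$. The conditional law of $\me$ given $H$ does not depend on $N$, and all statements below hold with conditional probability tending to one. First, $\Omega_N$ occurs. By Step 1 and Lemma \ref{lem:approx},
\begin{equation}\label{conv}
\|\mu-\Phi(\me)\|_\infty\le o(1).
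\end{equation}

Let $j:=Ns_y$. We show that $\mu_t>0$ for all $t<T_j$. For such $t$ we have $u_t\ge s_y\ge1/(QK)\ge Q^{99}/N$. So (G1) gives $T-t\le Ca_t\le Cu_t$. By \eqref{agg3}, (G5) and \eqref{conv},
\begin{equation}\label{low}
h_t\eta_t\mu_t\ge\sigma B_{u_t}-e_N-C(1+\|\me\|_\infty)u_t .
\end{equation}
By (M2), $\underline\me:=\inf_{0<u\le1}u^{-(1+\epsilon)/2}\me_u>0$. Since $\gamma<\vartheta s_y$ and $B_1>0$,
\[
B_u\ge\underline\me\,(u-\gamma)^{(1+\epsilon)/2}\ge\underline\me\,\big((1-\vartheta)u\big)^{(1+\epsilon)/2},\qquad u\in[s_y,1].
\]
Moreover, $e_N=o(K^{-(1+\epsilon)/2})$, so $e_N/s_y^{(1+\epsilon)/2}\to0$ in conditional probability. Hence there is $u_*>0$, depending on $\me$ but not on $N$, such that the right side of \eqref{low} is positive whenever $s_y\le u_t\le u_*$. If $u_t>u_*$, then $a_t\ge u_*/2$. The function $\Phi(\me)$ is bounded away from zero on the compact set of such times, so $\mu_t>0$ by \eqref{conv}. Thus $\mu>0$ on $[0,T_j)$.

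By Lemma \ref{lem:adm}.ii), the strategies of all players $i\ge j$ are admissible. Next, $f\ge0$ on $[0,\uT]$, and $f$ is uniformly close to $f_{\Phi(\me)}$, which increases strictly from $0$ to $\Lambda(\me)<y$. Hence $0\le f<y$ on $[0,T]$. The players $i<j$ have $y_i\notin[0,y]$, so their strategies are admissible by Lemma \ref{lem:adm}.i). This proves the claim.

The events $H$ for disjoint intervals $[y',y)$ are disjoint. By \eqref{k}, for any $0<c_1<\dots<c_m$,
\[
\liminf_N\sqrt K\,\bP(E_N,\ B_1>0)\ge\sqrt\vartheta\sum_{l=1}^{m-1}k(c_{l+1})\,\bP\big(\me\in\cP,\ c_l\le\Lambda(\me)<c_{l+1}\big).
\]
Since $\Lambda>0$ on $\cP$, the supremum of the right side over $\vartheta$ and all partitions is $\E[k(\Lambda(\me));\me\in\cP]$. Adding the reflected bound on $\{B_1<0\}$ gives $\liminf_N\sqrt Kp_N\ge C_*$. Finally, $C_*<\infty$ by \eqref{upper}, and $C_*>0$ by Lemma \ref{lem:cone}.
\end{proof}

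\section{Examples}\label{sec:ex}

We now show that the failure of existence does not fade as the deadlines move together. Let them be uniform on $[T-d,T]$ with $d\le T/2$. In both examples the limit $N\to\infty$ is taken first.

Consider first an unbalanced market. By Lemma \ref{lem:shoot}, $0\le\bar\mu\le C\,\E[\nu]$ with $C$ independent of $d$ and $\nu$. Since $\int_0^T\bar\mu=\E[\nu]$, at least half of this volume is traded after time $1/(2C)$. Hence $\hat x\ge c_0\E[\nu]$ with $c_0:=\kappa h^0_{1/(2C)}/2$. The two-sided example of \cite[Section 5]{FHH} has $\nu([x,\infty))=0.8e^{-2x/3}$ and $\nu((-\infty,-x])=0.2e^{-x}$ for $x\ge0$, so that $\E[\nu]=1$. Theorem \ref{thm:unbal} gives
\[
\lim_{N\to\infty}p_N\le1-0.16\,\big(1-e^{-2c_0/3}\big)<1\qquad\text{for every }d\in(0,T/2].
\]

Next, consider a balanced market as in Theorem \ref{thm:bal}.i), with $\lambda\equiv0$ and $\eta\equiv1$. We claim that
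\begin{equation}\label{const}
\lim_{d\searrow0}C_*=\frac{b_+^{-1/2}+b_-^{-1/2}}{2\sqrt\pi}\,\frac{(1-\theta)\,\Gamma(1-\beta/4)}{(\sqrt2\,\sigma\theta)^{\beta/2}},\qquad\theta:=1-\frac{\kappa T}{e^{\kappa T}-1}.
\end{equation}
Here $g^0\equiv1$ and $h^0_t=t$. By Lemma \ref{lem:lin}, the function $\phi:=\Phi(\me)$ is bounded uniformly in $d$. Letting $t\to0$ in $\cL\phi=\sigma\me\circ a$ gives $\int_0^T\phi=\sigma\me_1$, and \eqref{Lder} gives $\phi_t=\phi_0e^{-\kappa t}$ on $[0,T-d]$. So $\phi_0$ has a positive limit and $\Lambda(\me)\to\theta\sigma\me_1$. On $[T-d,T)$,
\[
\frac{t\phi_t}{a_t}=\frac{\sigma\me_{a_t}}{a_t}-\Lambda(\me)+O(d).
\]
Let $U:=\inf_{0<u\le1}\me_u/(u\me_1)$. The indicator of $\{\me\in\cP\}$ thus converges to that of $\{U>\theta\}$, except possibly on $\{U=\theta\}$.

For a three-dimensional Bessel process, $\inf_{t\ge1}\mathsf R_t/\mathsf R_1$ is uniform on $(0,1)$ and independent of $\mathsf R_1$. By time inversion and (M2), $U$ is uniform and independent of $\me_1$. On $\{\me\in\cP\}$ the form of $\phi$ gives $\me_1\le C\Lambda(\me)$, uniformly in $d$. Dominated convergence and $\E[\me_1^{-\beta/2}]=2^{-\beta/4}\Gamma(1-\beta/4)$ now prove \eqref{const}. For standard normal positions we obtain
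\[
\lim_{d\searrow0}\lim_{N\to\infty}N^{1/4}p_N=\frac{\Gamma(3/4)}{\pi^{1/4}}\,\frac{1-\theta}{\sqrt\theta},
\]
which is approximately $0.35$ for $\kappa T=2$.

\section{Conclusion and outlook}\label{sec:concl}

Under Assumption \ref{ass}, the mean-field existence and uniqueness theorem of \cite{FHH} extends to individual deadlines. The finite player existence theorem extends to one-sided markets. It fails for two-sided markets with small traders, however short the interval of deadlines. We identified the limit of the existence probability in unbalanced markets, and its exact asymptotics in balanced markets with a power law of order $\beta<2$ at the origin.

We have not treated the critical case $\beta=2$ or the transition between the two regimes when $\E[\nu]$ tends to zero with $N$. Time-dependent permanent impact is not covered either, because \eqref{skew} would no longer remove the interaction terms. It would also be interesting to know whether existence is restored when deadlines are private information.

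\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Let $\id(u):=u$. Lemma \ref{lem:shoot}.ii) with $G(c)=\sigma-c$ shows that $\id\in\cP$. If $\omega\in\cP_0$, then integrating \eqref{Lder} backwards from $\uT$ gives $\Phi(\omega)\ge0$ on all of $[0,T]$. Hence $\cP_0+\theta\,\id\subset\cP$ for every $\theta>0$.

For bounded continuous $\Psi\ge0$ and $\theta>0$, the Cameron--Martin formula gives
\[
\E[\Psi(B+\theta\,\id);\,B>0\text{ on }[s,1]]\le\E[\Psi(B)e^{\theta B_1};\,B>0\text{ on }[s,1]].
\]
We divide by the probability of the event and let $s\searrow0$, using (M1) and $B_1\le\me_1$. This yields $\E[\Psi(\me+\theta\,\id)]\le\E[\Psi(\me)e^{\theta\me_1}]$. So the law of $\me+\theta\,\id$ is absolutely continuous with respect to that of $\me$.

The sets $(\cP_0\setminus\cP)+\theta\,\id$, $\theta>0$, are pairwise disjoint by the first paragraph. If $\bP(\me\in\cP_0\setminus\cP)>0$, each of these uncountably many sets would have positive probability. This is impossible.

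Finally, $h^0_t\eta_t\Phi(\me)_t\ge\sigma\me_{a_t}-C\|\me\|_\infty a_t$, which is positive for $t<T$ close to $T$ by (M2). Since $\Phi(\id)$ is bounded away from zero on compact subsets of $[0,T)$, a.s.\ $\me+\theta\,\id\in\cP$ for all large $\theta$. Thus $\bP(\me+\theta\,\id\in\cP)>0$ for some $\theta$, and absolute continuity gives $\bP(\me\in\cP)>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
All bounds below hold outside an event of probability $O(1/N)$. Let $I:=[-Q/\sqrt N,Q/\sqrt N]$. Then $\nu(I)\le CQ^2K/N\le CQ^{-98}$.

Properties (G1) and (G2) follow from Bernstein's inequality and a union bound. For the deadlines we take the union over pairs of times at which $a$ is a multiple of $1/N$, and use monotonicity in between.

For (G3), split $[\uT,T]$ into at most $CK$ intervals of length between $\Delta/8$ and $\Delta/4$. Each of them fails to contain a suitable deadline with probability at most $\exp(-Ky_*^\beta\Delta/C)\le e^{-Q/C}$. The argument for buyers is the same.

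For (G4), by (G1) at least the last $NQ^{-3}/C$ players have their deadlines in $[\uT,\uT+Q^{-3}]$. Their indices contain at least $Q/C$ disjoint blocks of length $\lceil NQ^{-4}\rceil$. By the central limit theorem, the increment of $w$ over a block exceeds $Q^{-2}$ with probability bounded away from zero. The blocks are independent, so all of them fail with probability at most $e^{-Q/C}$.

For (G5), let $(z_i)$, $(x_i')$ and $(x_i'')$ be independent i.i.d.\ sequences, independent of the deadlines, with laws $\nu$, $\nu$ and $\nu(\,\cdot\,|\,I^c)$. Put $n_1:=\lceil NQ^{18}/K\rceil$. For $i>n_1$ let $x_i:=x_i'$, and for $i\le n_1$ let
\[
x_i:=\begin{cases}z_i&\text{if }z_i\in I,\\ x_i'&\text{if }z_i\notin I,\ x_i'\notin I,\\ x_i''&\text{if }z_i\notin I,\ x_i'\in I.\end{cases}
\]
The $x_i$ are i.i.d.\ with law $\nu$. For $i\le n_1$ we have $x_i\in I$ if and only if $z_i\in I$, and then $x_i=z_i$. By (G1), $n(T-\Delta)\le n_1$. So by (G3) the first index with $0<y_i\le y_*$ is at most $n_1$. This proves the statement about $s_y$, and likewise its analogue for buyers.

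The number of indices with $x_i\ne x_i'$ is $\lesssim1+n_1\nu(I)\lesssim Q^{20}$, and $\max_{i\le N}(|x_i|+|x_i'|)\lesssim1$. Since $\nu$ is centered and has an exponential moment, the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} realizes $(x_i')$ together with a Brownian motion $W$ such that
\[
\bP\Big(\max_{n\le N}\Big|\sum_{i\le n}x_i'-\sigma W_n\Big|>C\log N+z\Big)\le Ce^{-z/C},\qquad z>0.
\]
We take this pair independent of the other sequences and put $B_u:=W_{Nu}/\sqrt N$. The oscillation of $W$ on unit subintervals of $[0,N]$ is $\lesssim1$. Altogether $\|w-\sigma B\|_\infty\lesssim Q^{20}N^{-1/2}\le Q^{-29}e_N$, which proves (G5) for large $N$.
\end{proof}

\end{document}
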